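# The Vanishing Smoothing Limit of Consensus-Based Optimization for Non-Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing consensus-based optimization (SCBO) algorithm of Wei and Bian treats a non-Lipschitz objective by running the particle dynamics on a smoothing function. We ask whether its output forgets the choice of smoothing function as the smoothing parameter tends to zero. For objectives $h+\sum_k c_k|g_k|^p$, with $h$ locally Lipschitz and $g_k\in\mathcal C^2$, we find the exact threshold: $p=1/2$ in dimension $d\ge2$ and $p=1/4$ in dimension one. At and above the threshold, for any number of particles and any initial density, the unsmoothed system has a unique strong solution, and SCBO converges to it uniformly in time for every smoothing function. Below the threshold, we construct objectives for which no strong solution exists and no choice of smoothing makes the output converge in probability.

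## 1 Introduction

Many global optimization problems contain terms that are neither convex nor Lipschitz continuous, such as the $\ell_{1/2}$ penalty in sparse recovery. Consensus-based optimization (CBO), introduced in [16], is attractive for these problems because it uses only function values.

We consider the minimization of a continuous function $f:\mathbb R^d\to\mathbb R$ by particles $X=(x^1,\dots,x^N)$. In the common noise model of Ha, Jin and Kim [11], they satisfy

$$
\mathrm dx^i_l=(x^i_l-v_l)(-\lambda\,\mathrm dt+\sigma\,\mathrm dW_l),\qquad v=\frac{\sum_j x^j\mathrm e^{-\beta f(x^j)}}{\sum_j\mathrm e^{-\beta f(x^j)}},\tag{1}
$$

where $W$ is a $d$-dimensional Brownian motion. The output is the common limit $x_\infty$ of the particles. To allow non-Lipschitz objectives, Wei and Bian [22] replaced $f$ by $\tilde f(\cdot,\mu(t))$, where $\tilde f$ is a smoothing function and $\mu(t)\downarrow0$. They proved consensus and an error estimate for this SCBO algorithm. Their model non-Lipschitz terms are $|g|^p$ with $g\in\mathcal C^2$ and $0<p\le1$.

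The experiments in [22] show similar results for SCBO and CBO, and the authors remark that performance does not hinge on the smoothing function. This suggests a question. *With the initial data and the noise fixed, does $x_\infty$ converge as $\mu(0)\to0$, to a limit independent of $\tilde f$?*

Let $\mathcal G_p$ be the class of objectives

$$
f=h+\sum_{k=1}^m c_k|g_k|^{p_k},\qquad h\text{ locally Lipschitz},\quad c_k\in\mathbb R,\quad g_k\in\mathcal C^2(\mathbb R^d),\quad p\le p_k\le1 .
$$

For initial data with a density, we prove that the answer is positive for all $f\in\mathcal G_p$ if and only if

$$
p\ge p_*:=\tfrac14\min\{d,2\}.
$$

Table 1 compares this with earlier work. To our knowledge, strong well-posedness of an unsmoothed CBO particle system was known only for locally Lipschitz objectives.

**Table 1.** Results on finite particle systems in continuous time.

| Work | Objective | Conclusion |
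|---|---|---|
| [11] | $\mathcal C^2$, bounded Hessian | consensus, error estimate |
| [2, 8] | locally Lipschitz | strong well-posedness (independent noises) |
| [22] | has a smoothing function | consensus, error estimate for the smoothed system |
| Theorems 4.1, 4.2 | all of $\mathcal G_{p_*}$ | strong well-posedness, convergence of SCBO |
| Theorem 5.1 | some $f\in\mathcal G_p$, for each $p<p_*$ | no strong solution, no convergence of SCBO |

The general theory of rough equations does not cover (1). There are $Nd$ unknowns but only $d$ noises, so the determinant condition of [20] fails. Moreover $|x_1|^{1/2}\notin W^{1,2}_{\rm loc}$, whereas the multidimensional results of [3, 6] need at least this regularity, as well as control of the density. Our main tool is a divergence identity specific to the CBO weights (Lemma 4.4).

Several ideas come from elsewhere. The logarithmic functional is that of [3, 5], the compactness scheme is from [10], and the one-dimensional proof adapts Le Gall [14]. Lemma 4.3 is related to the regularity of roots studied in [4, 9]. Counterexamples with Hölder diffusion coefficients go back to Watanabe and Yamada [21] and Barlow [1]; see [12] for additive noise. Testing strong solvability by perturbing the noise follows Tsirelson [19]. The exponent $1/2$ also governs a different property, noncoalescence, for $\mathrm dx=(1+|x|^p)\mathrm dW$ [13].

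Section 2 collects preliminaries. Section 3 studies consensus for arbitrary continuous objectives. Section 4 proves convergence for $p\ge p_*$, Section 5 proves sharpness, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbb B_R$ for the open ball of radius $R$ about $0$ in $\mathbb R^d$. Positive constants $c,C$ may change from line to line. We set

$$
\Phi=\sum_j\mathrm e^{-\beta f(x^j)},\qquad \omega_i=\mathrm e^{-\beta f(x^i)}/\Phi,\qquad a^i=x^i-v,
$$

so that $\sum_i\omega_ia^i=0$.

## 2 Preliminaries

Throughout, $N\ge2$ and $\beta,\lambda,\sigma>0$ are arbitrary. In particular, we do not assume $2\lambda>\sigma^2$. The initial state $X(0)$ has a fixed law and is independent of $W$. A solution is *strong* if it is adapted to the completed filtration of $X(0)$ and $W$.

**Definition 2.1** ([22]). A *smoothing function* of $f$ is a function $\tilde f(x,\mu)$, $0<\mu\le\bar\mu$, that is $\mathcal C^2$ in $x$ and differentiable in $\mu$, with $\tilde f(z,\mu)\to f(x)$ as $(z,\mu)\to(x,0)$. On each bounded set it must satisfy $|\partial_\mu\tilde f|\le C\mu^{-q}$ and $\|\nabla_x^2\tilde f\|\le C\mu^{-q-1}$ for some $q\in[0,1)$.

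Every $f\in\mathcal G_p$ has one: mollify $h$, and replace $|g_k|^{p_k}$ by $(g_k^2+\mu^2)^{p_k/2}$.

A *vanishing smoothing* is a sequence $f_n(x,t)=\tilde f(x,\mu_n(t))$, where the $\mu_n$ are positive, continuous and decreasing, and $\mu_n(0)\to0$. Then $f_n\to f$, which will always mean convergence that is locally uniform in $x$ and uniform in $t$.

**Definition 2.2.** Smoothing is *removable* for $f$ if the following hold.

(i) System (1) has a strong solution $X$, and every solution with the same $X(0)$ and $W$ equals $X$.

(ii) For every vanishing smoothing, the SCBO solutions $X_n$ satisfy $\sup_{t\ge0}\|X_n(t)-X(t)\|\to0$ in probability.

Property (ii) includes convergence of the outputs. Besides Itô's formula, Girsanov's theorem and the Burkholder–Davis–Gundy (BDG) inequality [17], we use three classical facts.

**Proposition 2.1** (Lenglart [15]). Suppose $0\le H\le A+M$, where $A$ is continuous, adapted and nondecreasing, $M$ is a continuous local martingale, and $A_0=M_0=0$. Then $\mathbb P\{\sup H\ge1\}\le a+\mathbb P\{A_\infty>a\}$ for all $a>0$.

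**Proposition 2.2** ([18, Ch. VI, Theorem 2]). On the complement of a closed subset $E$ of Euclidean space, there is a smooth function comparable to $\operatorname{dist}(\cdot,E)$ whose derivatives of order $j$ are bounded by $C_j\operatorname{dist}(\cdot,E)^{1-j}$. The constants do not depend on $E$.

**Proposition 2.3** (Stepanov [7, 3.1.9]). A function $u$ is differentiable at almost every $x$ where $\limsup_{y\to x}|u(y)-u(x)|/\|y-x\|<\infty$.

## 3 Global Consensus

### 3.1 Estimates Independent of the Objective

After rescaling time we take $\sigma=1$. With $B_l=W_l-\lambda t$, system (1) reads $\mathrm dx^i_l=a^i_l\,\mathrm dB_l$. On any finite horizon, $\mathbb Q$ denotes the equivalent Girsanov measure under which $B$ is a Brownian motion.

As in [11, 22], particle differences solve a linear equation. With $Z_l=\exp(B_l-t/2)$ and $D_0=\max_{i,j}\|x^i(0)-x^j(0)\|$,

$$
x^i_l-x^j_l=(x^i_l(0)-x^j_l(0))Z_l,\qquad |a^i_l|\le D_0Z_l.\tag{2}
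$$

A *coupled pair* consists of two solutions of (1) on one filtered space, with the same $X(0)$ and $W$.

**Lemma 3.1.** For any continuous, possibly time-dependent objective, solutions do not explode, and the particles converge almost surely to a common state $x_\infty$. The laws of all these solutions are tight in $\mathcal C([0,\infty];\mathbb R^{Nd})$.

Let $X_n,X_n'$ be solutions with the same $X(0)$ and $W$, for objectives $f_n,f_n'\to f$. Then every limit in law of $(X_n,X_n',W)$ is a coupled pair for $f$.

*Proof.* By (2), on any time interval the drift variation and quadratic variation of $x^i_l$ are at most $\lambda D_0\int Z_l$ and $D_0^2\int Z_l^2$. These bounds do not depend on the objective, and they are $\mathbb P$-almost surely finite on $[0,\infty)$. This gives nonexplosion, convergence and tightness. The limits agree because $Z_l\to0$. The coefficients converge locally uniformly to continuous ones, so Skorokhod's argument identifies the limits as solutions, as in [10]. ∎

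For a coupled pair, (2) shows that $\delta=x^i-x'^i$ does not depend on $i$. Using $\sum_j\omega_ja^j=0$, we find $\mathrm d\delta_l=b_l\,\mathrm dB_l$ with

$$
b_l=\sum_j\omega_j'a^j_l=\frac1{\Phi'}\sum_j\big(\mathrm e^{-\beta f(x^j-\delta)}-\mathrm e^{-\beta f(x^j)}\big)a^j_l .
$$

Hence, while both solutions stay in a bounded set,

$$
|b_l|\le C\sum_j|a^j_l|\,|f(x^j)-f(x^j-\delta)|.\tag{3}
$$

### 3.2 The Consensus State Determines the Trajectory

**Theorem 3.1.** Let $f$ be continuous. If a coupled pair satisfies $x_\infty=x_\infty'$ almost surely, then $X=X'$ almost surely.

*Proof.* Fix $t_0$. By symmetry it suffices to show $\delta_1(t_0)=0$. We change measure so that the swarm collapses rapidly, with the first coordinate collapsing last.

Put $t_k=t_0+k/n$, $I_1=[t_1,t_2]$, and $I_l=[t_0,t_1]$ for $l\ge2$. Let $\mathbb P_n$ be the Girsanov measure under which $B_l$ has drift $-n^2$ on $I_l$ and $-\lambda$ elsewhere. It is equivalent to $\mathbb P$ and agrees with it up to time $t_0$. With $o(1)$ and $O(1)$ understood in $\mathbb P_n$-probability, the formula for $Z_l$ gives

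$$
\int_{t_0}^\infty(Z_l+Z_l^2)\,\mathrm dt=o(1),\qquad n^2\int_{I_l}Z_l\,\mathrm dt=O(1).
$$

Thus after $t_0$, up to a uniform error $o(1)$, coordinate $l$ moves only through its drift on $I_l$.

Write $x_\infty=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and set $y^i(t)=x^i_1(t_0)-n^2\int_{t_1}^ta^i_1\,\mathrm ds$. Then $x^i(t)=(y^i(t),z)+o(1)$ uniformly on $I_1$, and $y^i(t_2)=y+o(1)$. Both $x_\infty$ and the total variation of $y^i$ are $O(1)$. Since $\sum_i\mathrm e^{-\beta f(x^i(t))}\dot y^i(t)=0$, local uniform continuity of $f$ yields

$$
\sum_i\int_{x^i_1(t_0)}^{y}\mathrm e^{-\beta f(s,z)}\,\mathrm ds=o(1).
$$

The same holds for $X'$, with the same $(y,z)$. Subtracting,

$$
\sum_i\int_{x^i_1(t_0)-\delta_1(t_0)}^{x^i_1(t_0)}\mathrm e^{-\beta f(s,z)}\,\mathrm ds=o(1).
$$

All terms have the same sign and $z=O(1)$, so $\delta_1(t_0)=o(1)$. Its law does not depend on $n$, so it vanishes. ∎

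## 4 Convergence Analysis

In this section expectations are taken under $\mathbb Q$. We write $\mathcal O=(\mathbb B_R)^N$, and constants may depend on $R$.

**Assumption 1.** The law of $X(0)$ has a Lebesgue density on $\mathbb R^{Nd}$.

### 4.1 Approximation of the Objective

A family of nonnegative functions $(\psi_l)_{l\le d}$ on $\mathbb R^d$ is *$A$-controlled* if some $\Psi\in\mathcal C^2$ satisfies

$$
\|\nabla\Psi\|\le A,\qquad \psi_l\le A+\partial_l^2\Psi\quad(l=1,\dots,d)\qquad\text{on }\mathbb B_{R+1}.
$$

Sums of controlled families are controlled.

**Lemma 4.1.** Let $(\psi_l)$ be $A$-controlled. Then $\sum_l\int_{\mathbb B_R}\psi_l\le CA$. Suppose also that a solution, for any objective, stays in $\overline{\mathcal O}$ between bounded stopping times $\tau\le\tau'\le\tau+\eta$, where $\eta\le1$. Then

$$
\Big\|\int_\tau^{\tau'}\sum_l(a^i_l)^2\psi_l(x^i)\,\mathrm dt\Big\|_{L^4(\mathbb Q)}\le CA\sqrt\eta .\tag{4}
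$$

*Proof.* For the first claim, multiply by a cutoff and integrate by parts. For the second, Itô's formula gives

$$
\tfrac12\int_\tau^{\tau'}\sum_l(a^i_l)^2\partial_l^2\Psi(x^i)\,\mathrm dt=\Psi(x^i)\big|_\tau^{\tau'}-\int_\tau^{\tau'}\nabla\Psi(x^i)\cdot\mathrm dx^i .
$$

Apply BDG to both terms on the right. ∎

**Lemma 4.2.** Let $g$ and $r>0$ be $\mathcal C^2$ functions. Suppose that on $\mathbb B_{R+1}$ the quantities

$$
r,\quad |g|/r^2,\quad \|\nabla g\|/r,\quad\|\nabla^2g\|,\quad\|\nabla r\|,\quad r\|\nabla^2r\|
$$

are at most $C_0$. For continuous $\kappa\ge0$, the family $\kappa(g/r^2)(\partial_lg)^2/r^2$ is $CA$-controlled, where $A=\int_{-C_0}^{C_0}\kappa+\max_{|y|\le C_0}y^2\kappa(y)$ and $C=C(C_0,d)$.

*Proof.* Put $G=g/r^2$, so that $\|\nabla G\|\le C/r$ and $\|\nabla^2G\|\le C/r^2$. Let $\Theta''=\kappa$ with $\Theta(0)=\Theta'(0)=0$, and set $\Psi=2r^2\Theta(G)$. Differentiation gives $\|\nabla\Psi\|\le CA$ and

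$$
\partial_l^2\Psi\ge2\kappa(G)r^2(\partial_lG)^2-CA .
$$

Finally, $\partial_lg/r=r\partial_lG+2G\partial_lr$, so $(\partial_lg)^2/r^2\le2r^2(\partial_lG)^2+CG^2$. ∎

**Lemma 4.3.** Let $f\in\mathcal G_{1/2}$. There are smooth $f_n\to f$ with the following property. For each $R$, $n$ and $0<\varepsilon\le1/\mathrm e$, there is a smooth $f_{n,\varepsilon}$ such that

$$
\|\nabla f_n\|_{L^1(\mathbb B_R)}\le C,\qquad \|f_n-f_{n,\varepsilon}\|_{L^\infty(\mathbb B_R)}+\|\nabla(f_n-f_{n,\varepsilon})\|_{L^1(\mathbb B_R)}\le C\sqrt\varepsilon,\tag{5}
$$

and the family $(\partial_lf_{n,\varepsilon})^2$ is $C\log(1/\varepsilon)$-controlled. Here $C$ is independent of $n$ and $\varepsilon$.

*Proof.* We use the same mollification of $h$ in $f_n$ and $f_{n,\varepsilon}$. It remains to treat one term $|g|^p$ with $1/2\le p\le1$.

Let $g_n$ be mollifications of $g$, and set $s=(g_n^2+n^{-2})^{1/2}$ and $f_n=s^p$. The function $r_0=(\|\nabla g_n\|^2+s)^{1/2}$ is Lipschitz on $\overline{\mathbb B}_{R+1}$, uniformly in $n$. Extend it to a positive Lipschitz function on $\mathbb R^d$. Apply Proposition 2.2 to its graph and evaluate at $(x,0)$. This gives a smooth $r$, comparable to $r_0$, such that $(g_n,r)$ satisfies the hypotheses of Lemma 4.2 uniformly in $n$.

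Put $S=s/r^2$, so that $S\le C$ and $r\|\nabla S\|\le C$. Define

$$
f_{n,\varepsilon}=(s^2+\varepsilon^2r^4)^{p/2}=r^{2p}(S^2+\varepsilon^2)^{p/2}.
$$

Differentiating the first expression and using $p\ge1/2$, we get

$$
(\partial_lf_{n,\varepsilon})^2\le C+C\frac{(\partial_lg_n)^2}{|g_n|+\varepsilon r^2}.
$$

Lemma 4.2 with $\kappa(y)=1/(|y|+\varepsilon)$ gives the required control.

If $S<y$ and $y$ is small, then $|g_n|/r^2<y$ and $\|\nabla g_n\|\ge cr$. Apply Lemmas 4.1 and 4.2 with $0\le\kappa\le1$ equal to $1$ on $[-y,y]$ and supported in $[-2y,2y]$. This gives

$$
\operatorname{Leb}(\{S<y\}\cap\mathbb B_R)\le Cy,\qquad y>0.\tag{6}
$$

The second expression for $f_{n,\varepsilon}$ gives $|f_n-f_{n,\varepsilon}|\le C\sqrt\varepsilon$ and

$$
\|\nabla f_n\|\le CS^{-1/2},\qquad\|\nabla(f_n-f_{n,\varepsilon})\|\le C\sqrt\varepsilon+CS^{-1/2}\min\{1,\varepsilon^2/S^2\}.
$$

These bounds decrease in $S$. Integrating them with (6) proves (5). ∎

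### 4.2 Occupation Estimate

For a smooth objective, put $\phi=\log\Phi$ and

$$
V_l=\sum_ia^i_l\frac{\partial}{\partial x^i_l},\qquad Y^i_l=Na^i_l+\sum_j(x^i_l-x^j_l)\,a^j_l\frac{\partial\phi}{\partial x^j_l}.
$$

The term $j=i$ vanishes, so $Y^i$ does not contain $\nabla f(x^i)$. This cancellation lets us work with the $L^1$ bounds (5).

**Lemma 4.4.** Let $w$ be any smooth function on $\mathbb R^{Nd}$. Set

$$
\rho=\mathrm e^{2(\phi-w)},\qquad U=Y\cdot\nabla(\phi-w),\qquad M_t=\sum_l\int_0^tV_lw\,\mathrm dB_l,
$$

$$
\mathcal R_t=\exp\Big(-M_t-\tfrac12\langle M\rangle_t-\int_0^tU\,\mathrm ds-\tfrac12dN(N-1)t\Big).
$$

Let $\zeta$ be the exit time from $\mathcal O$, and let $\mathbb E_\xi$ refer to the solution started at $\xi$. Then, for Borel $F\ge0$,

$$
\int_{\mathcal O}\mathbb E_\xi[\mathcal R_tF(X(t));\,t<\zeta]\,\rho(\xi)\,\mathrm d\xi\le\int_{\mathcal O}F\rho .\tag{7}
$$

*Proof.* Let $L$ be the generator of $X$, and put $\mathcal A=L-\sum_l(V_lw)V_l$. We first show that the formal adjoint satisfies

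$$
\mathcal A^*\rho=\big(\tfrac12dN(N-1)+U\big)\rho.\tag{8}
$$

Fix $l$, omit it from the notation, and write $\partial_j=\partial/\partial x^j_l$. From $\partial_jv=\omega_j+a^j\partial_j\phi$ we get

$$
\sum_j\partial_ja^j=N-1-V\phi,\qquad Va^i=a^i-\sum_j(a^j)^2\partial_j\phi .
$$

Consequently

$$
\sum_j\partial_j(a^ia^j\rho)+2a^i(Vw)\rho=\rho Y^i,
$$

and coordinate $l$ contributes $\frac12\sum_i\partial_i(\rho Y^i)$ to $\mathcal A^*\rho$. We can also write

$$
Y^i=(N-1)a^i+\sum_j(x^i-x^j)\partial_jv .
$$

In the divergence of this expression, the second derivatives cancel by antisymmetry. Thus

$$
\sum_i\partial_iY^i=(N-1)\Big(N-\sum_i\partial_iv\Big)+(N-1)\sum_j\partial_jv=N(N-1),
$$

which proves (8).

Now multiply the $V_l$ by a smooth compactly supported cutoff equal to $1$ near $\overline{\mathcal O}$. Call the resulting operator $\tilde{\mathcal A}$, and put $\tilde U=\tilde{\mathcal A}^*\rho/\rho$. For $0\le F\in\mathcal C_c^\infty(\mathcal O)$, the Feynman–Kac solution of $\partial_tu=(\tilde{\mathcal A}-\tilde U)u$, $u(0)=F$, is smooth and compactly supported. Hence $\int u(t)\rho$ is constant. By (8) and Girsanov's theorem, $u(t,\xi)$ dominates the expectation in (7). This proves (7) for such $F$, and therefore for all Borel $F\ge0$. ∎

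Call a process $X$ *diffuse* if, for all $T,\gamma>0$, there is $K$ such that

$$
\mathbb Q\Big\{\int_0^TF(X(t))\,\mathrm dt>K\|F\|_{L^1}\Big\}\le\gamma\tag{9}
$$

for every lower semicontinuous $F\ge0$ on $\mathbb R^{Nd}$.

**Proposition 4.1.** Under Assumption 1, the solutions $X_n$ for the objectives $f_n$ of Lemma 4.3 satisfy (9) with $K$ independent of $n$. Consequently their limits in law are diffuse.

*Proof.* By Lemma 3.1, choose $R$ so that $\mathbb Q\{\zeta\le T\}\le\gamma$ for all $n$. Divide $[0,T]$ into intervals $[t_k,t_{k+1}]$ of length $\eta\le1$. We construct decreasing events $A_k\subset\{\zeta>t_k\}$, measurable at time $t_k$, and constants $K_k$ independent of $n$, such that

$$
\mathbb E[F(X_n(t));A_k]\le K_k\|F\|_{L^1}\quad(t\le t_k),\qquad\mathbb Q(A_k\setminus A_{k+1},\ \zeta>T)\le C\eta^2.\tag{10}
$$

Let $A_0$ be the event that $\zeta>0$ and the initial density at $X(0)$ is at most $K_0$. Choose $K_0$ so that the latter condition fails with probability at most $\gamma$.

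Given $A_k$, apply Lemma 4.4 from time $t_k$, with $w=\log\sum_i\mathrm e^{-\beta f_{n,\varepsilon}(x^i)}$. On $\mathcal O$ we have $c\le\rho\le C$ and

$$
\|Y^i\|\le C+C\sum_{j\ne i}\|\nabla f_n(x^j)\|,
$$

$$
\|\nabla_{x^i}(\phi-w)\|\le C\sqrt\varepsilon\|\nabla f_n(x^i)\|+C\|\nabla(f_n-f_{n,\varepsilon})(x^i)\|.
$$

The two bounds involve different particles. Fubini's theorem and (5) therefore give $\|U\|_{L^1(\mathcal O)}\le C\sqrt\varepsilon$.

Let $\vartheta$ be the first time after $t_k$ at which $X_n$ leaves $\mathcal O$, or $|M|+\langle M\rangle$ reaches $\frac14\log(1/\varepsilon)$, or $\int_{t_k}^t|U|\,\mathrm ds$ reaches $1$. Set $A_{k+1}=A_k\cap\{\vartheta>t_{k+1}\}$.

We have $(V_lw)^2\le C\sum_i(a^i_l)^2(\partial_lf_{n,\varepsilon}(x^i))^2$. By (4), the fourth moment of $\langle M\rangle$ at time $t_{k+1}\wedge\vartheta$ is at most $C\eta^2\log^4(1/\varepsilon)$. By BDG and Markov's inequality, the second stopping rule acts by time $t_{k+1}$ with probability at most $C\eta^2$. This constant is independent of $\varepsilon$, $n$ and $k$.

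Before $\vartheta$ we have $\mathcal R\ge c\varepsilon^{1/4}$. The Markov property and (7) give

$$
\mathbb E[F(X_n(t));A_k,\ t<\vartheta]\le CK_k\varepsilon^{-1/4}\|F\|_{L^1(\mathcal O)},\qquad t_k\le t\le t_{k+1}.
$$

Taking $F=|U|$, the third rule acts on $A_k$ by time $t_{k+1}$ with probability at most $CK_k\varepsilon^{1/4}$. Choose $\varepsilon$ so that this is at most $\eta^2$. This completes the induction.

The last event $A_k$ has probability at least $1-2\gamma-CT\eta$. Taking $\eta$ small and applying Markov's inequality to (10) proves (9), after renaming $\gamma$. The event in (9) is open in path space, so the bound passes to limits in law. ∎

### 4.3 The Vanishing Smoothing Limit

For $f\in\mathcal G_{1/2}$, define

$$
\Lambda_\varepsilon=\frac1{\log(1/\varepsilon)}\sum_k\frac{\|\nabla g_k\|^2}{|g_k|+\varepsilon^2}.
$$

On bounded sets,

$$
\frac{|f(x)-f(x-\delta)|^2}{\|\delta\|^2+\varepsilon^2}\le C+C\log(1/\varepsilon)\,\Lambda_\varepsilon(x).\tag{11}
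$$

It suffices to check this for $|g|^{1/2}$. Its squared increment is at most $\min\{\Delta,\Delta^2/|g(x)|\}$, where $\Delta=\|\nabla g(x)\|\|\delta\|+C\|\delta\|^2$. If $\|\nabla g(x)\|\le\max\{\|\delta\|,\varepsilon\}$, the quotient in (11) is bounded. Otherwise it is at most $C\|\nabla g(x)\|^2\min\{\varepsilon^{-2},|g(x)|^{-1}\}$.

By Lemma 4.2 with $r=1$, $\Lambda_\varepsilon$ is the sum of a $C$-controlled family. It is therefore bounded in $L^1_{\rm loc}$. We fix a sequence $\varepsilon\to0$ along which $\Lambda_\varepsilon\,\mathrm dx$ converges vaguely to a measure $\nu$.

**Lemma 4.5.** Let $X$ be a diffuse solution for $f\in\mathcal G_{1/2}$, with exit time $\zeta$ from $\mathcal O$, and let $\tau\le T$ be a stopping time. For each $i$ and $\gamma>0$, there is $\eta\in(0,1]$ such that

$$
\limsup_{\varepsilon\to0}\mathbb Q\Big\{\int_{\tau\wedge\zeta}^{(\tau+\eta)\wedge\zeta}\Lambda_\varepsilon(x^i)\,\mathrm dt>2\gamma\Big\}\le3\gamma .
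$$

*Proof.* Estimate (4) suffices away from the closed set $\mathcal D=\bigcup_l\{a^i_l=0\}$. We show that $X$ avoids almost all of $\mathcal D$, with respect to $\bar\nu=\nu(\mathrm dx^i)\otimes\operatorname{Leb}$.

*Step 1.* Let $u$ be the weighted mean of the particles other than $i$, so that $a^i=(1-\omega_i)(x^i-u)$. The difference quotients of $f$ are bounded at $x$ unless $g_k(x)=0$ and $\nabla g_k(x)\ne0$ for some $k$. Such points form a null set. By Proposition 2.3, $f$ is differentiable almost everywhere, and hence so is $u$.

By the Lebesgue density theorem, $\nabla u_l=0$ almost everywhere on each level set of $u_l$. Only countably many level sets have positive measure. Thus, up to a $\bar\nu$-null set, $\mathcal D$ is a countable union of sets

$$
\mathcal D_{l,y}=\{x^i_l=u_l=y,\ \ u_l\text{ is differentiable with }\nabla u_l=0\}.
$$

*Step 2.* We claim that $X$ almost surely misses any given compact $\mathcal K\subset\mathcal D_{l,y}$ on $[0,T+1]$. Suppose instead that its hitting time $\tau'$ is at most $T+1$ with positive probability. Condition on the past at $\tau'$, and stop when $X$ has moved a distance $1$.

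The vanishing derivative gives $\mathbb E|u_l(\tau'+t)-y|^2=o(t)$. Since $|a^i_l|\le|x^i_l-y|+|u_l-y|$, the inequalities of Doob and Gronwall give

$$
\mathbb E\sup_{s\le t}|x^i_l(\tau'+s)-y|^2=o(t^2).
$$

Consider the open slab $\{|x^i_l-y|<r,\ \operatorname{dist}(X,\mathcal K)<1\}$. On the hitting event, the time spent there before $T+2$, divided by $r$, tends to infinity in probability as $r\to0$. The slab has volume $O(r)$, which contradicts (9).

*Step 3.* Take $K$ from (9), with horizon $T+1$. By inner regularity, some finite union $\mathcal K$ of such compact sets satisfies $\bar\nu((\mathcal D\cap\overline{\mathcal O})\setminus\mathcal K)<\gamma/K$. For small $r$, with probability at least $1-\gamma$, the path stays at distance at least $r$ from $\mathcal K$ on $[0,T+1]$.

Let $\mathcal O_r=\{\xi\in\overline{\mathcal O}:\operatorname{dist}(\xi,\mathcal K)\ge r\}$. Choose $\chi\in\mathcal C_c$ with $0\le\chi\le1$, equal to $1$ near $\mathcal D\cap\mathcal O_r$, and with $\int\chi\,\mathrm d\bar\nu<\gamma/K$. For small $\varepsilon$, (9) gives

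$$
\int_0^{T+1}\chi(X)\Lambda_\varepsilon(x^i)\,\mathrm dt\le\gamma
$$

with probability at least $1-\gamma$. On $\mathcal O_r\cap\{\chi<1\}$, all $|a^i_l|$ are bounded away from zero. By (4), the remaining part of the integral is $O(\sqrt\eta)$ in $L^4$, uniformly in $\varepsilon$. Taking $\eta$ small finishes the proof. ∎

**Theorem 4.1.** Under Assumption 1, smoothing is removable for every $f\in\mathcal G_{1/2}$, in every dimension.

*Proof.* We first show that a coupled pair coincides whenever its first member $X$ is diffuse. Let $\tau=T\wedge\inf\{t:\delta(t)\ne0\}$, and let $\zeta$ be the first time either solution leaves $\mathcal O$. Put

$$
H_\varepsilon=\frac{\log(1+\|\delta\|^2/\varepsilon^2)}{\log(1/\varepsilon)}.
$$

This process vanishes up to $\tau$. By Itô's formula, (3) and (11), its drift before $\zeta$ is at most

$$
\frac C{\log(1/\varepsilon)}+C\sum_i\Lambda_\varepsilon(x^i).
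$$

Given $\gamma>0$, Lemma 4.5 and Proposition 2.1 provide $\eta>0$ with

$$
\limsup_{\varepsilon\to0}\mathbb Q\Big\{\sup_{t\le(\tau+\eta)\wedge\zeta}H_\varepsilon\ge1\Big\}\le C\gamma .
$$

On $\{\tau<T\wedge\zeta\}$ this supremum tends to $2$. That event therefore has probability at most $C\gamma$. Since $\gamma$, $T$ and $R$ are arbitrary, $\delta\equiv0$.

Now let $X_n$ be as in Proposition 4.1. Let $X_n'$ be any solutions, with the same $X(0)$ and $W$, for objectives converging to $f$. By Lemma 3.1 and the first part, every limit in law of $(X_n,X'_{n'})$ as $n,n'\to\infty$ lies on the diagonal. Hence

$$
\sup_{t\ge0}\|X_n(t)-X'_{n'}(t)\|\to0\quad\text{in probability}.
$$

The choice $X_n'=X_n$ shows that $X_n$ converges in probability, and its limit is a strong solution. Taking $X_n'$ to be a fixed solution of (1) gives uniqueness. Taking the SCBO solutions gives property (ii) of Definition 2.2. ∎

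In particular, Theorem 4.1 covers every locally Lipschitz loss with an $\ell_p$ penalty, $1/2\le p\le1$.

### 4.4 The One-Dimensional Case

**Theorem 4.2.** Let $d=1$, with an arbitrary initial law. Suppose that on each compact interval

$$
|f(x)-f(y)|^2\le|\Gamma(x)-\Gamma(y)|
$$

for some continuous nondecreasing $\Gamma$. Then smoothing is removable for $f$. This applies to all $f\in\mathcal G_{1/4}$, and to $h+|x|^p$ for every $p\in(0,1]$.

*Proof.* By the last part of the preceding proof, applied to mollifications of $f$, it suffices to show that every coupled pair coincides. Stop at time $T$, on leaving $\mathcal O$, or when $|\delta|$ reaches a small constant $\delta_0$.

By continuity of $f$, we can choose $\delta_0$ so that the terms in (3) with $|a^j|<2|b|$ contribute at most $|b|/2$. The other terms satisfy $|a^j|\le2|a^j-sb|$ for all $s\in[0,1]$. Thus, for $\delta\ne0$,

$$
\frac{b^2}{|\delta|}\le C\sum_j\min_{0\le s\le1}(a^j-sb)^2\,\frac{\Gamma(x^j)-\Gamma(x^j-\delta)}{\delta}.
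$$

For a mollification $\Gamma_n$, the last quotient equals $\int_0^1\Gamma_n'(x^j-s\delta)\,\mathrm ds$. The martingale $x^j-s\delta$ has diffusion coefficient $a^j-sb$. Itô's formula for a primitive of $\Gamma_n$ gives

$$
\mathbb E\int\Gamma_n'(x^j-s\delta)(a^j-sb)^2\,\mathrm dt\le C,
$$

uniformly in $n$ and $s$. By Fatou's lemma, $\mathbb E\int\mathbf 1_{\{\delta\ne0\}}b^2/|\delta|\,\mathrm dt<\infty$.

For $\delta\ne0$, the second derivative of $(\delta^2+\varepsilon^2)^{1/2}$ is at most $1/|\delta|$ and tends to zero with $\varepsilon$. Also $b=0$ when $\delta=0$. Itô's formula and dominated convergence give $\mathbb E|\delta|=0$ for the stopped process. Hence $\delta\equiv0$.

The hypothesis on $f$ is preserved by linear combinations and holds for continuous functions of bounded variation. For $p\ge1/4$, the squared increments of $|g|^p$ are bounded by a constant times the absolute increments of $|g|^{1/2}$. The latter function has locally bounded variation by (5). ∎

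## 5 Sharpness of the Threshold

**Theorem 5.1.** Let $0<p<p_*$, let Assumption 1 hold, and let $h$ be locally Lipschitz. There is a nonnegative $g\in\mathcal C^2_c(\mathbb R^d)$ such that $f=h+g^p$ has the following properties.

(i) System (1) has no strong solution.

(ii) There is no vanishing smoothing along which the SCBO outputs $x_\infty$ converge in probability.

Moreover, $g$ can be taken arbitrarily small in $\mathcal C^2$ and zero near any prescribed point. In particular, a unique global minimizer of $h$ can be preserved.

*Proof.* First, (i) implies (ii). If the outputs converged in probability, every limit in law of pairs of these SCBO solutions would be a coupled pair with equal consensus states. By Theorem 3.1 it would lie on the diagonal. The SCBO solutions would then converge in probability to a strong solution.

To prove (i), choose exponents with

$$
2p<\alpha<\min\{1,d/2\},\qquad\max\{0,2-d\}<\theta<2-2\alpha,
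$$

$$
0<\eta<\min\{\alpha p,\ (2-2\alpha-\theta)/d\}.
$$

*Step 1: localization.* Let $e(X)=x^1-u(X)$, where $u$ is the weighted mean of particles $2,\dots,N$ for the objective $h$. By Assumption 1, the support of the initial law contains a point $X^\circ$ with two properties: every $e_l(X^\circ)$ is nonzero, and $x^{\circ1}$ differs from the other particles and from the prescribed point. Rescaling the coordinates preserves the form of (1), so we may assume $|e_l(X^\circ)|=1$.

We will take $0\le g\le1$, supported in $\{\|x-x^{\circ1}\|_\infty\le5\gamma\}$ with $\gamma$ small. On $\{\|X-X^\circ\|_\infty\le3\gamma\}$, only the first particle can meet this support. There we have

$$
a^1=\kappa e,\qquad\kappa=1-\omega_1\in[c,1-c],\qquad|e_l-e_l(X^\circ)|\le C\gamma,
$$

and $e$ is Lipschitz. The constants are independent of $g$ and $\gamma$.

*Step 2: an upper bound.* Suppose that a strong solution $X$ exists, and work under $\mathbb Q$ on $[0,3]$. With an independent Brownian motion $B''$, put

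$$
B'=(1-\varepsilon^2/2)B+(\varepsilon^2-\varepsilon^4/4)^{1/2}B'',\qquad\tilde B=(B-B')/\varepsilon .
$$

Both are standard Brownian motions. The solution $X$ is a measurable function of $(X(0),B)$. Applying the same function to $(X(0),B')$ gives a solution $X'$ driven by $B'$. By Lusin's theorem, $X'\to X$ uniformly on $[0,3]$, in probability, as $\varepsilon\to0$.

For $k=2,3$, let $\tau_k$ be the minimum of $k$ and the first time that one of $\|X-X^\circ\|_\infty$, $\|X'-X^\circ\|_\infty$, $\|\tilde B\|_\infty$ is at least $k\gamma$. Set

$$
\delta=x^1-x'^1,\qquad J=|g^p(x^1)-g^p(x'^1)|,\qquad q=(\kappa-\kappa')^2+\varepsilon^2\kappa\kappa'.
$$

Before $\tau_3$, (2) gives $\|X-X'\|\le C(\|\delta\|+\gamma\varepsilon)$. The coordinates of $\delta$ are orthogonal martingales, with quadratic variation rates

$$
q_l=(\kappa e_l-\kappa'e_l')^2+\varepsilon^2\kappa\kappa'e_le_l' .
$$

Expanding this expression, and using $\beta f(x^1)=\log\frac{\kappa}{1-\kappa}-\log\sum_{j\ge2}\mathrm e^{-\beta h(x^j)}$, we obtain

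$$
|q_l-q|\le C\gamma q+C\gamma^{-1}\|\delta\|^2,\qquad J^2+\varepsilon^2\le Cq+C\|\delta\|^2 .
$$

Let $\varrho=(\|\delta\|^2+s^2)^{1/2}$ with $s>0$. As a function of $\delta$, $\varrho^\theta$ has Laplacian at least $\theta(d+\theta-2)\varrho^{\theta-2}$ and second derivatives bounded by $C\varrho^{\theta-2}$. Since $d+\theta>2$, we can fix $\gamma$, independently of $g$, so that the drift of $\varrho^\theta$ is at least

$$
c\varrho^{\theta-2}(J^2+\varepsilon^2)-C\varrho^\theta .
$$

Taking expectations and letting $s\downarrow0$ gives

$$
\Sigma_\varepsilon:=\mathbb E\int_0^{\tau_3}\|\delta\|^{\theta-2}(J^2+\varepsilon^2)\,\mathrm dt\le C\,\mathbb E\sup_{t\le\tau_3}\|\delta\|^\theta\longrightarrow0\quad(\varepsilon\to0).\tag{12}
$$

Here the integrand is $+\infty$ where $\delta=0$.

*Step 3: construction of $g$.* Put $r_n=2^{-n(1+\eta)}$ and $\mathbb L_n=2^{-n}(\mathbb Z+\frac12)$, and let $n_0$ be large. For $n\ge n_0$, call $z\in(\mathbb L_n)^d$ a *center of level $n$* if

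$$
\|z-x^{\circ1}\|_\infty\le4\gamma,\qquad\operatorname{dist}(z_1,\mathbb L_j)\ge50r_j\quad(n_0\le j<n).
$$

Distinct centers of levels $j\le n$ are at least $50r_j$ apart in the maximum norm. Fix $\chi\in\mathcal C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Define

$$
g(x)=\sum_{n\ge n_0}\ \sum_{z\text{ of level }n}r_n^{\alpha/p}\,\chi\Big(\frac{x-z}{r_n}\Big).
$$

The supports are disjoint and $\alpha/p>2$. Hence $g\in\mathcal C^2_c$, with norm $O(r_{n_0}^{\alpha/p-2})$.

Let $z$ have level $n$, and suppose $\|x-z\|_\infty\le r_n$ and $3r_n\le\|\delta\|_\infty\le17r_n$. Then $x-\delta$ lies in no support of level at most $n$, so

$$
g^p(x)-g^p(x-\delta)\ge r_n^\alpha-r_{n+1}^\alpha\ge cr_n^\alpha.\tag{13}
$$

Let $\mathcal S=\{y\in\mathbb R:\operatorname{dist}(y,\mathbb L_j)\ge100r_j\text{ for all }j\ge n_0\}$. If $x_1\in\mathcal S$ and $\|x-x^{\circ1}\|_\infty\le2\gamma$, then a point $z\in(\mathbb L_n)^d$ nearest to $x$ is a center, for every $n\ge n_0$. Indeed, for $y\in\mathbb L_j$ with $n_0\le j<n$ we have $|x_1-z_1|\le2^{-n-1}\le|z_1-y|$, so $|z_1-y|\ge\frac12|x_1-y|\ge50r_j$.

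Since $X^\circ$ is in the initial support and the coefficients are locally bounded, $\mathbb E\tau_2\ge2c_0>0$ independently of $g$ and $\varepsilon$. Before $\tau_2$, the quadratic variation rate of $x^1_1$ is bounded below. By the occupation time formula, its expected time outside $\mathcal S$ is at most $C\sum_{j\ge n_0}2^{-j\eta}$. We fix $n_0$ so large that

$$
\int_0^2\mathbb Q\{t<\tau_2,\ x^1_1(t)\in\mathcal S\}\,\mathrm dt\ge c_0\quad\text{for all small }\varepsilon.\tag{14}
$$

*Step 4: a lower bound.* For $n$ with $r_n^\alpha\ge\varepsilon$, put $t'=t+4^{-n}$ and

$$
E_n(t)=\{t<\tau_2,\ x^1_1(t)\in\mathcal S,\ 4r_n\le\|\delta(t)\|_\infty<4r_{n-1}\}.
$$

Condition on the past at time $t$, on this event. The function $a^1$ is locally $p$-Hölder in $X$, and $\|X(t)-X'(t)\|+\varepsilon\le C2^{-n\alpha}$. Define the Gaussian vector $\xi$ by $\xi_l=a^1_l(t)(B_l(t')-B_l(t))$.

By BDG, on $\{t'<\tau_3\}$ the increments of $x^1$ and $x'^1$ over $[t,t']$ both differ from $\xi$ by $O(2^{-n(1+\alpha p)})$ in every $L^k$. Recall that $\eta<\alpha p$. Outside an event whose conditional probability is $O(2^{-nk})$ for every $k$, we therefore have $t'<\tau_3$, and both errors are at most $r_n/2$.

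With conditional probability at least $c2^{-n\eta d}$, the point $x^1(t)+\xi$ lies within $r_n/2$ of the level $n$ center nearest to $x^1(t)$. When the errors are also small, (13) applies at time $t'$. Thus, for $n\ge n_1$, with $n_1$ independent of $\varepsilon$,

$$
\mathbb E\big[\|\delta(t')\|^{\theta-2}J(t')^2;\ t'<\tau_3,\ 3r_n\le\|\delta(t')\|_\infty\le17r_n\big]\ge c\,r_n^{2\alpha+\theta-2}\,2^{-n\eta d}\,\mathbb Q(E_n(t)).
$$

By the choice of $\eta$, the right side is at least $c\,\mathbb Q(E_n(t))$. The intervals $[3r_n,17r_n]$ have bounded overlap. Integrating in $t$ and summing over these $n$ gives

$$
\sum_n\int_0^2\mathbb Q(E_n(t))\,\mathrm dt\le C\Sigma_\varepsilon .
$$

The remaining values of $\delta$ satisfy either $\|\delta\|_\infty\ge4r_{n_1}$ or $\|\delta\|\le C\varepsilon^{1/\alpha}$. In the second case $\varepsilon^2\|\delta\|^{\theta-2}\ge c$, so their contribution to (14) is also at most $C\Sigma_\varepsilon$. Therefore

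$$
c_0\le C\Sigma_\varepsilon+\int_0^2\mathbb Q\{\|\delta(t)\|_\infty\ge4r_{n_1}\}\,\mathrm dt .
$$

The right side tends to zero, by (12) and the convergence $X'\to X$. This contradiction proves (i). ∎

## 6 Conclusions

For objectives built from terms $|g|^p$ with $g\in\mathcal C^2$, smoothing is removable throughout the class exactly when $p\ge\frac14\min\{d,2\}$. In that range, which includes $\ell_{1/2}$ regularization in every dimension, all smoothing functions approximate one well-posed algorithm. Below it, smoothing can be essential, because the unsmoothed system may have no solution determined by its initial data and noise.

Three questions remain open. Theorem 5.1 uses a specially constructed $g$, so it does not decide the particular penalty $\sum_l|x_l|^p$ for $p<1/2$ and $d\ge2$. It rules out convergence in probability, but not convergence in law. Finally, we do not know whether Assumption 1 can be dropped from Theorem 4.1.
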